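\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{How Much Slack Does a Mini-Batch Need?\\
Sharp Bounds for Approximating the Max Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Polyak methods with a slack variable are motivated by minimizing the largest of $n$ losses. In practice they run on mini-batches, so they see only the mean of $b$ sampled losses and its gradient. We determine how many such batches are needed to come within a factor $\kappa$ of the optimal max loss, for convex Lipschitz losses. The answer is a power of $n$. For the \texttt{SPSL1} method of Gower, Blondel, Gazagnadou and Pedregosa, the exponent is exactly $\lceil b/\kappa\rceil$. Over all methods, for each $\kappa>1$, the best exponent is $(2+o(1))\log b/\arccosh(2\kappa-1)$ as $b\to\infty$. Thus the exponent of \texttt{SPSL1} can be lowered from linear to logarithmic in the batch size, and no further. At $\kappa=1$ it cannot be lowered at all. We also find the best exponent for all $b$ and $\kappa$, up to absolute constants. The lower bound hides a single outlier in a smooth problem of fixed dimension.
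\end{abstract}

\section{Introduction}

Methods in the \texttt{SPS} (stochastic Polyak step size) family choose their step from the sampled loss and its gradient~\cite{ALIG,SPS}. They are designed for models that can drive every loss to zero. For other models, Gower et al.~\cite{slack} follow the Passive-Aggressive methods~\cite{Crammer} and ask only that all losses lie below a common \emph{slack} $s$. They observe that making $s$ small amounts to minimizing the \emph{max loss} $M(w)=\max_i\ell_i(w)$, and they derive the methods \texttt{SPSL1} and \texttt{SPSL2} from this formulation.

Their theory does not bound the max loss of the output. Theorems 6.2 and 7.1 in~\cite{slack} have the optimal max loss $s^\star$ on the right-hand side, but an average of the losses, or of their squares, on the left. The natural improvement would be
\begin{equation}\label{eq:goal}
\E{M(\hat w)}\le \kappa\, s^\star+\eta ,
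\end{equation}
where $\kappa\ge1$ is a constant and $\eta$ is small. Moreover, their deep learning experiments use batches of $128$ examples. The optimizer then receives only the batch mean, in which one badly fitted example is mixed with many others.

In this paper we find the cost of~\eqref{eq:goal} with batch size $b$, measured by the exponent of $n$ in the number of batches. Our contributions are as follows.

\paragraph{The Exponent of \texttt{SPSL1}.} We show that \texttt{SPSL1} does achieve~\eqref{eq:goal}, with exponent $\lceil b/\kappa\rceil$. No tuning of its slack parameter gives a smaller exponent.

\paragraph{A Faster Method.} For $\kappa>1$ we give a method that uses the same information and has an exponent logarithmic in $b$. It recovers a reweighted gradient of the individual losses from the fluctuations of the batch mean.

\paragraph{A Lower Bound for All Methods.} We construct data sets that have different max loss solutions but almost identical batch means. The bound allows unlimited memory and computation, and access to the whole mini-batch loss as a function of $w$.

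\paragraph{The Optimal Exponent.} The two bounds match, including the leading constant. Our main result, Theorem~\ref{thm:main}, shows that the best exponent satisfies
\[
\alpha(b,\kappa)=\frac{(2+o(1))\log b}{\arccosh(2\kappa-1)}\quad(\kappa>1,\ b\to\infty),
\qquad\qquad \alpha(b,1)=b .
\]
In particular, even for $\kappa=100$, no method has a polynomial bound in $n$ whose degree is independent of the batch size.

\section{Related work}

\paragraph{Setup and Notation.}
A \emph{problem} consists of $n$ convex, non-negative, $1$--Lipschitz losses $\ell_i:\R^d\to\R$, in any dimension $d$, such that
\[
s^\star:=\min_{\norm{w}\le1}M(w)\le1 .
\]
We write $w^\star$ for a point attaining this minimum, and $\nabla\ell_i$ for a fixed choice of subgradient. At each iteration a \emph{method} picks a point $w\in\R^d$, using any randomized function of what it has seen. Indices $i_1,\dots,i_b$ are then drawn independently and uniformly, and the method receives
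\[
\ell_B(w)=\frac1b\sum_{l=1}^b\ell_{i_l}(w),\qquad
\nabla\ell_B(w)=\frac1b\sum_{l=1}^b\nabla\ell_{i_l}(w).
\]
It does not receive the indices or the individual losses. This model contains all of the optimizers compared in~\cite{slack}, with or without momentum.

Let $T(n,b,\kappa,\eta)$ be the least number of batches with which some method achieves~\eqref{eq:goal} on every problem. Define
\[
\alpha(b,\kappa):=\sup_{\eta>0}\ \limsup_{n\to\infty}\frac{\log T(n,b,\kappa,\eta)}{\log n},
\qquad \theta(\kappa):=\arccosh(2\kappa-1).
\]
The function $\theta$ is increasing and concave on $[1,\infty)$, with $\theta(1)=0$ and $\theta(\kappa)\ge\log\kappa$. For a polynomial $P$, we write $\norm{P}_1$ for the sum of the absolute values of its coefficients. This norm is submultiplicative.

\paragraph{Minimizing the max loss.}
When individual losses are available, the cost is at most linear in $n$, up to logarithms. This case is studied in~\cite{SW,ball,bias}, and~\cite{ball} proves a lower bound of order $n\eta^{-2/3}$, again up to logarithms. Levy et al.~\cite{Levy} give upper and lower bounds for related robust objectives. Gladin et al.~\cite{Gladin} analyze a sampled maximum and prove a lower bound that is linear in $n$. The mini-batch methods in these last two works use the individual losses inside each batch.

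\paragraph{Oracles without indices.}
The closest model is that of Arjevani~\cite{Arjevani} and Arjevani et al.~\cite{ADJL}, who reveal one random loss without its index. They show that minimizing the \emph{average} loss to accuracy $O(n^{-2})$ takes about $n^2$ samples. Amir et al.~\cite{fullbatch} show that seeing only full-batch averages makes generalization more expensive. Our bounds concern constant accuracy on the training set. We know of no published lower bound for the max loss that is superlinear in $n$ at constant accuracy.

\paragraph{Moment matching.}
Pairing a Chebyshev estimator with a moment-matching lower bound is a standard strategy in statistics; see Wu and Yang~\cite{WuYang}. Moment matching is also used for sums of independent integer variables~\cite{DKS}. Taking a root of an empirical transform to undo aggregation is an idea from density estimation with grouped data~\cite{Meister}, and exponential tilting of losses is studied in~\cite{TERM}. Polynomials with a dominant end coefficient and a high-order zero at $1$ are studied in~\cite{BEK}. A finite data set forces us to use \emph{integer} coefficients. To obtain them we use a classical product of small norm, of the kind known from Atkinson's work on the Erd\H{o}s--Szekeres problem~\cite{Atkinson}.

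\section{Convergence of \texttt{SPSL1} in the Max Loss}

With slack parameter $\lambda>0$, the \texttt{SPSL1} update is
\begin{align}
w^{t+1},s^{t+1}=&\argmin_{w\in\R^d,\,s\ge0}\ \tfrac12\norm{w-w^t}^2+\tfrac12(s-s^t)^2+\lambda s\nonumber\\
&\ \mbox{s.t. }\ \ell_B(w^t)+\dotprod{\nabla\ell_B(w^t),w-w^t}\le s .\label{eq:proj}
\end{align}
By Lemma 5.1 in~\cite{slack}, its solution is
\begin{gather}
w^{t+1}=w^t-\min\Big\{\gamma_t,\frac{\ell_B(w^t)}{\norm{\nabla\ell_B(w^t)}^2}\Big\}\nabla\ell_B(w^t),
\qquad s^{t+1}=(s^t-\lambda+\gamma_t)_+,\label{eq:closed}\\
\mbox{where}\quad\gamma_t=\frac{(\ell_B(w^t)-s^t+\lambda)_+}{1+\norm{\nabla\ell_B(w^t)}^2}.\nonumber
\end{gather}
If the gradient is zero then $w^{t+1}=w^t$. We start from $(w^0,s^0)=(0,0)$ and output $\bar w^T=\frac1T\sum_{t=0}^{T-1}w^t$.

\begin{theorem}\label{thm:spsl1}
For every problem, every $\lambda>0$ and every $j\in\{1,\dots,b\}$,
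\[
\E{M(\bar w^T)}\le\frac bj\left(s^\star+\frac1{\lambda T}+\lambda n^j\right).
\]
Hence, with $j=\lceil b/\kappa\rceil$ and $\lambda=(n^jT)^{-1/2}$, the bound~\eqref{eq:goal} holds once $T\ge4\kappa^2n^j/\eta^2$.
\end{theorem}

The proof adapts the usual analysis of random constraint projections~\cite{Nedic}. It and the other deferred proofs are in the appendix. It credits the method only for batches that contain the worst example $j$ times. This looks wasteful, but \texttt{SPSL1} really has to wait for those batches.

\begin{theorem}\label{thm:tight}
Fix $b$ and $\kappa\ge1$. There exist $\eta>0$ and, for each $n\ge 2$, a one-dimensional problem with the following property. If $T=o(n^{\lceil b/\kappa\rceil})$, then for all large $n$ and every $\lambda>0$, the output of \texttt{SPSL1} violates~\eqref{eq:goal}.
\end{theorem}

\section{Unmixing the Batch}

We now give a faster method for $\kappa>1$. It rests on the fact that the exponential of a batch mean is a product of independent factors.

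\subsection{Tilted moments}

Fix $w$ and a number $H>0$ with $H\ge M(w)$. For integers $h\ge0$ let
\[
x_i=e^{\ell_i(w)/(bH)},\qquad Z_h=\frac1n\sum_{i=1}^nx_i^h,\qquad Y_h=\frac1n\sum_{i=1}^nx_i^h\,\nabla\ell_i(w).
\]

\begin{lemma}\label{lem:tilt}
The observed quantity $X=e^{\ell_B(w)/H}$ lies in $[1,e]$, and
\begin{equation}\label{eq:roots}
Z_h=\E{X^h}^{1/b},\qquad Y_h=\E{X^h}^{1/b-1}\,\E{X^h\nabla\ell_B(w)} .
\end{equation}
\end{lemma}
\begin{proof}
We have $0\le\ell_B(w)\le H$ and $X=x_{i_1}\cdots x_{i_b}$. By independence and symmetry, $\E{X^h}=Z_h^b$ and $\E{X^h\nabla\ell_B(w)}=Z_h^{b-1}Y_h$.
\end{proof}

We can therefore weight the individual gradients by any polynomial in $x_i$. Let $C_q$ be the Chebyshev polynomial of degree $q$. For a tolerance $\zeta\le H/2$, set
\[
\tau=\frac{H-\zeta}{\kappa},\qquad \xi=e^{\tau/(bH)}-1,\qquad
P(x)=1+C_q\Big(\frac{2(x-1)}{\xi}-1\Big)=\sum_{h=0}^qP_hx^h .
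\]
The weight $P(x_i)$ is at most $2$ for losses below $\tau$, and exponentially large in $q$ for losses above $\kappa\tau$. We want the weighted sums
\[
Z=\frac1n\sum_iP(x_i)=\sum_hP_hZ_h,\qquad Y=\frac1n\sum_iP(x_i)\nabla\ell_i(w)=\sum_hP_hY_h .
\]
Replacing the expectations in~\eqref{eq:roots} by means over $T_0$ fresh batches gives estimates $\hat Z$ and $\hat Y$.

\subsection{The method}

At a point $w$ in the unit ball we have $M(w)\le s^\star+2\le3$. We compute a direction $g$ as follows, starting from $H=3$.
\begin{enumerate}
\item If $H<2\zeta$, return $g=0$. Otherwise compute $\hat Z$ and $\hat Y$.
\item If $\hat Z\ge2/\zeta$, return $g=\hat Y/\hat Z$. Otherwise replace $H$ by $H-\zeta$ and go to step 1.
\end{enumerate}
Starting from $w^0=0$, let $w^{t+1}$ be the projection of $w^t-\zeta g^t$ onto the unit ball. The output is the average of the first $\lceil\zeta^{-2}\rceil$ iterates.

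\begin{theorem}\label{thm:upper}
Let $\kappa>1$ and $\eta\in(0,1]$. Set
\[
\zeta=\frac{\eta}{15\kappa},\qquad q=\Big\lceil\frac{\log(8n/\zeta)}{\theta(\kappa)}\Big\rceil,\qquad
T_0=\big\lceil48^2\,\zeta^{-8}(200\kappa b)^{2q}\big\rceil .
\]
The method achieves~\eqref{eq:goal} with at most $6\zeta^{-3}T_0$ batches. Consequently
\[
\alpha(b,\kappa)\le\frac{2\log(200\kappa b)}{\theta(\kappa)} .
\]
\end{theorem}

For $b=128$ and $\kappa=2$, this lowers the exponent from $64$ to less than $13$. The method is not meant to be practical. Its purpose is to show that the next lower bound is sharp.

\section{Hiding an Outlier}\label{sec:lower}

\subsection{From optimization to testing}

Fix integers $k\ge2$ and $N\ge1$, and a number $A>1$ such that $AN$ is an integer. Let $\varphi$ be the smoothed hinge equal to $\frac A4(x+\frac1A)^2$ for $|x|\le\frac1A$, and to $x_+$ elsewhere. An example is described by a \emph{cost vector} $u\in\Z_{\ge0}^k$, and its loss at $w\in\R^k$ is
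\begin{equation}\label{eq:loss}
f_u(w)=\frac1{2AN}\sum_{l=1}^ku_l\,\psi_l(w),\qquad
\psi_l(w)=\varphi\Big(1+2w_l-\frac2k\sum_{l'=1}^kw_{l'}\Big).
\end{equation}
This is a smoothed, cost-sensitive multiclass hinge loss in the style of~\cite{LLW}. When $\sum_lu_l\le AN$, it is convex, non-negative, $1$--Lipschitz and $A$--smooth.

Since $f_u$ is linear in $u$, the whole function $\ell_B$ is determined by the sum of the $b$ sampled cost vectors. We identify a data set with the polynomial $U=\frac1n\sum_u z_1^{u_1}\cdots z_k^{u_k}$, where the sum runs over its examples. The coefficients of $U^b$ then give the law of that sum. For two such laws, let $d_H^2(P,Q)=\sum_u(\sqrt{P_u}-\sqrt{Q_u})^2$. Finally, let
\[
\Omega=\Big\{u\in\Z_{\ge0}^k:\sum_lu_l\le N\Big\},\qquad \kappa_0=1+\Big(1-\frac1k\Big)(A-1).
\]

\begin{lemma}\label{lem:reduce}
Let $V,U_1,\dots,U_k$ be data sets of size $n$. Suppose that $U_y$ contains the outlier $ANe_y$, that its other cost vectors lie in $\Omega$, and that $d_H^2(U_y^b,V^b)\le\varepsilon$, for each $y$. If $1\le\kappa<\kappa_0$ and $\eta=(1-\kappa/\kappa_0)/4$, then
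\[
T(n,b,\kappa,\eta)\ge\frac{4\eta^2}{k^2\varepsilon}.
\]
This holds even for methods that receive the whole function $\ell_B$.
\end{lemma}

\subsection{Matching moments with whole examples}

To hide the outlier, we change some of the other examples so that many moments of the costs stay the same. The changes must be whole numbers of examples. Naively rounding a real solution can shift the mean by about $1/n$, which about $n^2$ batches would detect. The next lemma shows that exact integer solutions exist, with the exponential size given by Chebyshev's bound.

\begin{lemma}\label{lem:integer}
Fix a rational number $a>1$. For every integer $r\ge1$ there is an integer $K\ge r^2$ with $aK\in\Z$, and a polynomial
\[
D(z)=z^{aK}+\sum_{i=0}^Kd_iz^i,\qquad d_i\in\Z,
\]
that is divisible by $(1-z)^r$. As $r\to\infty$, they satisfy $K=e^{o(r)}$ and $\norm{D}_1\le e^{(\theta(a)+o(1))r}$.
\end{lemma}

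Adding a shifted copy of $D$ to the counts of a data set inserts the outlier and preserves the moments of order less than $r$. We give almost all of the remaining examples a very smooth cost distribution. Once a batch holds $J$ of these smooth examples, their sum blurs the perturbation by a factor exponential in $r$. Batches with fewer than $J$ smooth examples are rare. These two effects give the two terms in the following bound.

\begin{theorem}\label{thm:lower}
Fix integers $k\ge2$, $c\ge1$ and $1\le J\le b$, a rational $a>1$, and $\mu\in(0,1)$. Set
\[
A=1+\frac{a-1}{c},\qquad \beta=\frac{125\,ka}{cJ},\qquad \Lambda=\frac{\mu\log(1/\beta)}{\theta(a)} .
\]
If $\beta<1$ and $1\le\kappa<\kappa_0$, then
\[
\alpha(b,\kappa)\ge\min\{(1-\mu)(b-J+1),\ \Lambda\}.
\]
If also $J\ge\lceil2A\rceil$, then $\Lambda$ can be replaced by $2\Lambda-\lceil2A\rceil-1$.
\end{theorem}

The hard problems exist for every large $n$. Their dimension, their smoothness constant and the accuracy $\eta$ do not depend on $n$. Since all of $\ell_B$ may be revealed, the bound also covers line searches, second-order steps and exact Passive-Aggressive projections on the batch.

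\section{The Optimal Exponent}

Theorems~\ref{thm:spsl1}, \ref{thm:upper} and~\ref{thm:lower} together give our main result.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\kappa>1$,
\[
\lim_{b\to\infty}\frac{\alpha(b,\kappa)}{\log b}=\frac{2}{\arccosh(2\kappa-1)} .
\]
\item[(ii)] For every $b\ge1$, we have $\alpha(b,1)=\lim_{\kappa\downarrow1}\alpha(b,\kappa)=b$.
\item[(iii)] For all $b\ge2$ and $\kappa>1$, the ratio of $\alpha(b,\kappa)$ to
\[
\min\left\{b,\ 1+\frac{\log b}{\arccosh(2\kappa-1)}\right\}
\]
lies between two positive absolute constants.
\end{enumerate}
\end{theorem}

Since $\theta(1+\varepsilon)\sim2\sqrt\varepsilon$, a relative error $\varepsilon\le1$ has an exponent of order $\min\{b,\log b/\sqrt\varepsilon\}$. So \texttt{SPSL1} has the right order of exponent when $\varepsilon$ is below $(\log b/b)^2$, and exactly the right exponent in the limit $\varepsilon\to0$. For a fixed $\varepsilon$, its exponent is linear in $b$ while the optimal one is logarithmic.

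\section{Conclusion}

The guarantees for slack Polyak methods can be extended to the max loss, but mini-batching makes the extension expensive for every method. We found the exponent of \texttt{SPSL1} exactly. We found the optimal exponent up to constants in general, and sharply in the limits $b\to\infty$ and $\kappa\to1$. The cost comes from averaging: a method that sees individual losses can apply Theorem~\ref{thm:spsl1} with $b=1$ and needs only $O(n/\eta^2)$ iterations.

Our results concern fixed $b$, $\kappa$ and $\eta$ as $n\to\infty$. We have not determined the optimal dependence on $\eta$, and we do not treat sampling without replacement.

\begin{thebibliography}{99}\small
\bibitem{fullbatch} I.~Amir, Y.~Carmon, T.~Koren, and R.~Livni. Never go full batch (in stochastic convex optimization). arXiv:2107.00469, 2021.
\bibitem{Arjevani} Y.~Arjevani. Limitations on variance-reduction and acceleration schemes for finite sum optimization. arXiv:1706.01686, 2017.
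\bibitem{ADJL} Y.~Arjevani, A.~Daniely, S.~Jegelka, and H.~Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273, 2020.
\bibitem{bias} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Stochastic bias-reduced gradient methods. arXiv:2106.09481, 2021.
\bibitem{Atkinson} F.~V. Atkinson. On a problem of Erd\H{o}s and Szekeres. \emph{Canad. Math. Bull.}, 4, 1961.
\bibitem{ALIG} L.~Berrada, A.~Zisserman, and M.~P. Kumar. Training neural networks for and by interpolation. In \emph{ICML}, 2020.
\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{BEK} P.~Borwein, T.~Erd\'elyi, and G.~K\'os. The multiplicity of the zero at 1 of polynomials with constrained coefficients. \emph{Acta Arith.}, 159, 2013.
\bibitem{ball} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. arXiv:2105.01778, 2021.
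\bibitem{Crammer} K.~Crammer, O.~Dekel, J.~Keshet, S.~Shalev-Shwartz, and Y.~Singer. Online passive-aggressive algorithms. \emph{J. Mach. Learn. Res.}, 7, 2006.
\bibitem{DKS} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. arXiv:1505.00662, 2015.
\bibitem{EZ} H.~Ehlich and K.~Zeller. Schwankung von Polynomen zwischen Gitterpunkten. \emph{Math. Z.}, 86, 1964.
\bibitem{Gladin} E.~Gladin, A.~Popova, and G.~Babinskii. Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872, 2026.
\bibitem{slack} R.~M. Gower, M.~Blondel, N.~Gazagnadou, and F.~Pedregosa. Cutting some slack for SGD with adaptive Polyak stepsizes. arXiv:2202.12328, 2022.
\bibitem{LLW} Y.~Lee, Y.~Lin, and G.~Wahba. Multicategory support vector machines. \emph{J. Amer. Statist. Assoc.}, 99, 2004.
\bibitem{Levy} D.~Levy, Y.~Carmon, J.~C. Duchi, and A.~Sidford. Large-scale methods for distributionally robust optimization. arXiv:2010.05893, 2020.
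\bibitem{TERM} T.~Li, A.~Beirami, M.~Sanjabi, and V.~Smith. Tilted empirical risk minimization. In \emph{ICLR}, 2021.
\bibitem{SPS} N.~Loizou, S.~Vaswani, I.~Laradji, and S.~Lacoste-Julien. Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence. arXiv:2002.10542, 2020.
\bibitem{Meister} A.~Meister. Optimal convergence rates for density estimation from grouped data. \emph{Statist. Probab. Lett.}, 77, 2007.
\bibitem{Nedic} A.~Nedi\'c. Random algorithms for convex minimization problems. \emph{Math. Program.}, 129, 2011.
\bibitem{SW} S.~Shalev-Shwartz and Y.~Wexler. Minimizing the maximal loss: How and why. In \emph{ICML}, 2016.
\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WuYang} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47, 2019.
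\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

We use the following classical facts~\cite{BE}. The Chebyshev polynomials satisfy $C_q(\cosh t)=\cosh qt$, and $|C_q|\le1$ on $[-1,1]$. Their recurrence gives $\norm{C_q}_1\le3^q$. If a real polynomial $f$ of degree at most $q$ satisfies $|f|\le1$ on $[-1,1]$, then $|f'|\le q^2$ on $[-1,1]$ (Markov), and $|f(x)|\le C_q(x)$ for $x\ge1$ (Chebyshev).

We also use that total variation is at most $d_H$, and that $d_H^2$ is subadditive over independent samples~\cite[Section 2.4]{Tsybakov}.

Write $P\preceq Q$ if every coefficient of $Q-P$ is non-negative. For $R\succeq0$ define
\[
\chi(P\mid R)=\Big(\sum_uP_u^2/R_u\Big)^{1/2},
\]
with $0/0=0$ and $x/0=\infty$ for $x>0$. This quantity satisfies the triangle inequality in $P$.

\begin{lemma}\label{lem:chi}
Let $R,R'\succeq0$ be non-zero polynomials.
\begin{enumerate}
\item[(a)] If $\norm{R}_1\le1$ then $\norm{P}_1\le\chi(P\mid R)$.
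\item[(b)] If both factors on the right are finite, $\chi(PP'\mid RR')\le\chi(P\mid R)\,\chi(P'\mid R')$.
\item[(c)] If $P,Q$ are laws with $P-Q=\Delta_1+\Delta_2$, then $d_H^2(P,Q)\le4\chi(\Delta_1\mid Q)^2+2\norm{\Delta_2}_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Cauchy--Schwarz. For (b), Cauchy--Schwarz gives
\[
\Big(\sum_vP_vP'_{u-v}\Big)^2\le(RR')_u\sum_v\frac{P_v^2}{R_v}\,\frac{(P'_{u-v})^2}{R'_{u-v}} .
\]
Divide by $(RR')_u$ and sum over $u$. For (c), the term $(\sqrt{P_u}-\sqrt{Q_u})^2$ is at most $|P_u-Q_u|$ and also at most $(P_u-Q_u)^2/Q_u$. Use the first bound where $|\Delta_{1,u}|\le|\Delta_{2,u}|$, and the second elsewhere.
\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
For an integer $L\ge2$, let $\nu$ be the law $\nu(z)=\frac2L\sum_{x=0}^L\sin^2(\pi x/L)z^x$. Let $D\neq0$ have degree $W$ and be divisible by $(1-z)^r$. Then there is a law $G$ of degree at most $W$ such that
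\[
\chi(D\nu^r\mid G\nu^r)\le\norm{D}_1\Big(\frac{9eW}{rL}\Big)^r .
\]
\end{lemma}
\begin{proof}
Since $|\sqrt{\nu_x}-\sqrt{\nu_{x-1}}|\le\sqrt{2/L}\cdot\pi/L$, we have
\[
\chi\Big((1-z)\nu\,\Big|\,\frac{1+z}2\nu\Big)^2
=\sum_{x=1}^L\frac{2(\nu_x-\nu_{x-1})^2}{\nu_x+\nu_{x-1}}
\le4\sum_{x=1}^L(\sqrt{\nu_x}-\sqrt{\nu_{x-1}})^2\le\frac{8\pi^2}{L^2}\le\frac{81}{L^2}.
\]
Write $D=(1-z)^rF$. Then $F$ has degree $W-r$ and equals the power series $D\sum_{i\ge0}\binom{i+r-1}{r-1}z^i$. Hence
\[
\norm{F}_1\le\norm{D}_1\sum_{i=0}^{W-r}\binom{i+r-1}{r-1}=\norm{D}_1\binom Wr\le\norm{D}_1(eW/r)^r .
\]
Let $\tilde F$ be the law with coefficients $|F_i|/\norm{F}_1$, so that $\chi(F\mid\tilde F)=\norm{F}_1$. Take $G=\tilde F\cdot(\frac{1+z}2)^r$ and apply Lemma~\ref{lem:chi}(b) to the product $D\nu^r=F\cdot((1-z)\nu)^r$.
\end{proof}

\section{Convergence theory of \texttt{SPSL1}}

\subsection{Proof of Theorem~\ref{thm:spsl1}}

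Let $\Phi_t=\norm{w^t-w^\star}^2+(s^t-s^\star)^2$. The update~\eqref{eq:proj} projects $(w^t,s^t-\lambda)$ onto a closed convex set. This set contains $(w^\star,s^\star)$, by convexity and because $\ell_B(w^\star)\le s^\star$. A projection decreases the squared distance to a point of the set by at least the squared length of the move. The move is at least as long as the distance to the half-space in~\eqref{eq:proj}. Since $\norm{\nabla\ell_B}\le1$, we get
\[
\Phi_{t+1}\le\Phi_t-2\lambda(s^t-s^\star)+\lambda^2-\tfrac12\big(\ell_B(w^t)-s^t+\lambda\big)_+^2 .
\]
With probability at least $n^{-j}$, the first $j$ draws are all examples of largest loss at $w^t$. In that case $\ell_B(w^t)\ge\frac jbM(w^t)$. Take expectations given the past, and use $x_+^2/(2n^j)\ge2\lambda x-2\lambda^2n^j$ with $x=\frac jbM(w^t)-s^t+\lambda$. This gives
\[
\mathbb{E}_t[\Phi_{t+1}]\le\Phi_t-2\lambda\Big(\frac jbM(w^t)-s^\star\Big)+2\lambda^2n^j .
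\]
Sum over $t<T$, use $\Phi_0\le2$, and apply Jensen's inequality to $M$. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}

Let $j=\lceil b/\kappa\rceil$. Since $(j-1)\kappa<b$, we can choose $\kappa'>\kappa$ with $(j-1)\kappa'\le b$. Put $W=\kappa'/(\kappa'-1)$. Choose $\varepsilon>0$ so small that $\varepsilon\kappa'\le\frac12$, $\varepsilon W\le\frac12$ and $\kappa'(1-2\varepsilon\kappa')>\kappa$. Consider
\[
\ell_1(w)=\varepsilon(\kappa'-1)(W-w)_+,\qquad \ell_i(w)=\varepsilon w_+\quad(i\ge2),
\]
with subgradient zero at the kinks. Then $s^\star\le M(1)=\varepsilon$ and $M(w)\ge\varepsilon\kappa'(1-w_+)$. All losses are at most $\frac12$ on $[0,W]$.

Let $\mathcal E$ be the event that no batch contains example $1$ at least $j$ times. Its probability is at least $1-2^bTn^{-j}=1-o(1)$, and we work on this event. At $w>0$, a batch with $i\le j-1$ copies of example $1$ has gradient at least $\varepsilon(b-i\kappa')/b\ge0$. So the iterate can increase only when $w^t\le0$ and the batch contains example $1$. Call such an increase a \emph{jump}. By the second term of the minimum in~\eqref{eq:closed}, a jump ends at or below $W$.

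\paragraph{Case $\lambda\le1$.} At a jump, $\gamma_t\le\ell_B(w^t)+1\le|w^t|+2$, and the gradient has size at most $\varepsilon\kappa'$. Hence $w^{t+1}\le-|w^t|+\varepsilon\kappa'(|w^t|+2)\le2\varepsilon\kappa'$. Every iterate is therefore at most $2\varepsilon\kappa'$.

\paragraph{Case $\lambda>1$.} We claim that $s^t\le\frac12$ whenever $w^t>0$. After a jump to a positive point, the linear constraint in~\eqref{eq:proj} is active, so $s^{t+1}\le\ell_B(w^{t+1})\le\frac12$. From a positive point, \eqref{eq:closed} gives $s^{t+1}\le\max\{s^t,\ell_B(w^t)\}$. The claim follows by induction.

Thus at $w^t>0$, a batch without example $1$ has $\gamma_t\ge\frac14$, and decreases the iterate by at least $\min\{\varepsilon/4,w^t\}$. So the number of $t<T$ with $w^t>0$ is at most $1+\lceil4W/\varepsilon\rceil$ times the number of batches that contain example $1$. The latter number has mean at most $Tb/n$. Hence $\E{(\bar w^T)_+\mathbf 1_{\mathcal E}}=O(1/n)$.

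\medskip
In both cases $\E{M(\bar w^T)}\ge\varepsilon\kappa'(1-2\varepsilon\kappa')-o(1)$, uniformly in $\lambda$. The result follows with $\eta=\frac\varepsilon2\big(\kappa'(1-2\varepsilon\kappa')-\kappa\big)$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

Call one computation of $(\hat Z,\hat Y)$ a \emph{test}. Say that it \emph{succeeds} if $|\hat Z-Z|\le1$ and $\|\hat Y-Y\|\le1$. There are at most $(3/\zeta)\lceil\zeta^{-2}\rceil\le6\zeta^{-3}$ tests, which gives the stated number of batches.

\paragraph{Estimation error.}
Consider a test with $M(w)\le H$. For $h\le q$, both $X^h$ and $X^h\nabla\ell_B(w)$ have norm at most $e^q$. So their empirical means have expected error at most $e^q/\sqrt{T_0}$. The true and empirical means of $X^h$ are at least $1$. On $[1,\infty)$, the maps $x^{1/b}$ and $x^{1/b-1}$ are $1$--Lipschitz, and the second is at most $1$. By~\eqref{eq:roots}, the estimates of $Z_h$ and $Y_h$ therefore have expected error at most $2e^{2q}/\sqrt{T_0}$.

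Since $H\ge2\zeta$, we have $\xi\ge\tau/(bH)\ge1/(2\kappa b)$. Thus
\[
\norm{P}_1\le1+3^q(4/\xi+1)^q\le2(27\kappa b)^q .
\]
As $27e^2<200$, the expected errors of $\hat Z$ and $\hat Y$ are each at most $4(200\kappa b)^q/\sqrt{T_0}\le\zeta^4/12$. So the test fails with probability at most $\zeta^4/6$.

\paragraph{A successful test.}
All weights $P(x_i)$ are non-negative, and $P(x_i)\le2$ when $\ell_i(w)\le\tau$. If $\ell_i(w)\ge H-\zeta=\kappa\tau$, then $x_i-1\ge\kappa\xi$ by convexity of the exponential. In that case
\[
P(x_i)\ge C_q(2\kappa-1)\ge\tfrac12e^{q\theta(\kappa)}\ge4n/\zeta .
\]
If $\hat Z<2/\zeta$ then $Z<4/\zeta$, and so $M(w)<H-\zeta$. The condition $M(w)\le H$ is therefore maintained until the first failure. By a union bound, all tests succeed with probability at least $1-\zeta$.

If instead $\hat Z\ge2/\zeta$, then $Z\ge1/\zeta$. The probability vector $\pi_i=P(x_i)/(nZ)$ puts mass at most $2\zeta$ on losses that are at most $\tau$. Since $M(w)/\kappa-\zeta\le\tau\le3$,
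\[
\sum_i\pi_i\ell_i(w)\ge(1-2\zeta)\tau\ge M(w)/\kappa-7\zeta .
\]
Also $Y/Z=\sum_i\pi_i\nabla\ell_i(w)$ has norm at most $1$, so $\norm{g-Y/Z}\le2/\hat Z\le\zeta$. Convexity and $\norm{w-w^\star}\le2$ now give
\begin{equation}\label{eq:cut}
\dotprod{g,w-w^\star}\ge M(w)/\kappa-s^\star-9\zeta,\qquad\norm{g}\le2 .
\end{equation}
This also holds when step 1 returns $g=0$, since then $M(w)<2\zeta$.

\paragraph{The outer iteration.}
Suppose that all tests succeed. We have
\[
\norm{w^{t+1}-w^\star}^2\le\norm{w^t-w^\star}^2-2\zeta\dotprod{g^t,w^t-w^\star}+4\zeta^2 .
\]
So the average of $\dotprod{g^t,w^t-w^\star}$ over the $\lceil\zeta^{-2}\rceil$ steps is at most $3\zeta$. By~\eqref{eq:cut} and Jensen's inequality, $M(\hat w)\le\kappa(s^\star+12\zeta)$. If some test fails, we still have $M(\hat w)\le3$. Hence $\E{M(\hat w)}\le\kappa s^\star+15\kappa\zeta=\kappa s^\star+\eta$. The bound on $\alpha$ follows from $q=\log n/\theta(\kappa)+O(1)$. \qed

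\section{Lower bounds}

\subsection{Proof of Lemma~\ref{lem:reduce}}

Fix $y$ and let $x=1-1/\kappa_0$. Consider the point with $w_y=-x/2$ and $w_l=x/(2k-2)$ for $l\ne y$. It lies in the unit ball and its coordinates sum to zero. Since $\kappa_0\le A$, it has $\psi_y=1/\kappa_0$ and $\psi_l=A/\kappa_0$ for $l\ne y$. By~\eqref{eq:loss}, every loss in $U_y$ is at most $1/(2\kappa_0)$ at this point. Thus $U_y$ is a problem with $s^\star\le1/(2\kappa_0)$, and $\kappa s^\star+\eta\le\frac12-\eta$.

Let $M_y$ be the max loss of $U_y$. The outlier gives $M_y\ge\psi_y/2$. Since $\varphi(t)\ge t$, we also have $\sum_y\psi_y\ge k$. Therefore $\frac1k\sum_yM_y(w)\ge\frac12$ at every $w\in\R^k$.

Run a method for $T$ batches. Its output is a function of its internal randomness and of $T$ independent cost sums. Let $\mathbb P_y$ and $\mathbb P_0$ be the laws of the output on $U_y$ and on $V$. Their total variation distance is at most $\sqrt{T\varepsilon}$. So the measure $\min_{1\le y\le k}\mathbb P_y$ has mass at least $1-k\sqrt{T\varepsilon}$. Since $M_y\ge0$,
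\[
\frac1k\sum_{y=1}^k\int M_y\,d\mathbb P_y\ge\frac12\big(1-k\sqrt{T\varepsilon}\big).
\]
If~\eqref{eq:goal} holds on every $U_y$, the left side is at most $\frac12-\eta$. Hence $k\sqrt{T\varepsilon}\ge2\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:integer}}

Let $v$ be the least positive integer with $r':=v(v-1)/2\ge r$. Then $v=O(\sqrt r)$, $r'=r+O(\sqrt r)$ and $v!=e^{o(r)}$.

\paragraph{A real solution.}
Let $K_0$ be the least integer with $K_0\ge2r'^2$ and $aK_0\in\Z$. Let $f$ be a real polynomial of degree less than $r'$, and let $\norm{f}_\infty$ be its maximum modulus on $[0,K_0]$. As in~\cite{EZ}, Markov's inequality gives $|f'|\le\norm{f}_\infty$ on this interval. Every point is within $\frac12$ of an integer, so $\norm{f}_\infty\le2\max_{i\in\{0,\dots,K_0\}}|f(i)|$. Chebyshev's inequality then gives
\[
|f(aK_0)|\le2e^{r'\theta(a)}\max_{i\in\{0,\dots,K_0\}}|f(i)| .
\]
By the Hahn--Banach theorem, there are reals $\omega_i$ with $\sum_i|\omega_i|\le2e^{r'\theta(a)}$ such that $f(aK_0)=\sum_{i=0}^{K_0}\omega_if(i)$ for all such $f$. Taking $f$ to be the falling factorials shows that
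\[
R(z)=z^{aK_0}-\sum_{i=0}^{K_0}\omega_iz^i
\]
has a zero of order at least $r'$ at $z=1$.

\paragraph{Rounding.}
Consider the monic integer polynomial
\[
\Psi(z)=\prod_{0\le i<i'<v}(z^{i'-i}-1).
\]
Up to a power of $z$, it is the Vandermonde determinant $\det(z^{ii'})_{0\le i,i'<v}$. Hence $\norm{\Psi}_1\le v!$. Each of its $r'$ factors is divisible by $1-z$ and divides $1-z^{v!}$. It follows that $(1-z)^r$ divides $\Psi$, and that $R(z^{v!})=\Psi Q$ for a real polynomial $Q$.

Put $K=v!\,K_0$, so that $r^2\le K=e^{o(r)}$ and $\deg\Psi\le K$. Since $\Psi$ is monic, the quotient $Q_1$ in the division of $z^{aK}$ by $\Psi$ has integer coefficients. Both $\Psi Q$ and $\Psi Q_1$ equal $z^{aK}$ plus terms of degree at most $K$. So $\deg(Q-Q_1)\le K-\deg\Psi$, and the coefficients of $Q$ above this degree are already integers.

Round each coefficient of $Q$ to a nearest integer to get $\hat Q$, and set $D=\Psi\hat Q$. This is an integer polynomial divisible by $(1-z)^r$. The difference $D-R(z^{v!})=\Psi(\hat Q-Q)$ has degree at most $K$ and norm at most $v!(K+1)$. Thus $D$ has the required form, and
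\[
\norm{D}_1\le1+2e^{r'\theta(a)}+v!(K+1)=e^{(\theta(a)+o(1))r}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

All parameters in the statement are fixed, and $n\to\infty$. Let $r=\lfloor\mu\log n/\theta(a)\rfloor$, and take $K$ and $D$ from Lemma~\ref{lem:integer}. Set
\[
N=cK,\qquad m=\norm{D}_1,\qquad\rho=(m+1)|\Omega|/n .
\]
Then $AN=N-K+aK$ is an integer. Since $|\Omega|\le(N+1)^k=n^{o(1)}$,
\begin{equation}\label{eq:sizes}
\rho\le n^{-(1-\mu)+o(1)},\qquad\beta^r=n^{-\Lambda+o(1)} .
\end{equation}

\paragraph{The data sets.}
Let $L=\lfloor N/(2k\lceil2r/J\rceil)\rfloor$. Since $K\ge r^2$, for large $n$ we have $L\ge cKJ/(5kr)\ge2$ and $\rho<1$. With $\nu$ as in Lemma~\ref{lem:smooth}, define the smooth part
\[
S=(1-\rho)\prod_{l=1}^k\nu(z_l)^{\lceil2r/J\rceil}.
\]
Its total degree is at most $N/2$, so it is supported in $\Omega$.

For each $u\in\Omega$, put $m+\lceil nS_u\rceil$ examples with cost $u$ into $V$. This uses at most $(m+1)|\Omega|+(1-\rho)n=n$ examples. Give any remaining examples cost zero. Then $V=S+E$, where $E\succeq0$ and $\norm{E}_1=\rho$.

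For $y=1,\dots,k$, let
\[
U_y=V+\delta,\qquad \delta=\tfrac1n\,z_y^{N-K}D(z_y).
\]
The top term of $n\delta$ is the outlier $z_y^{AN}$. Its other terms lie in $\Omega$, where the coefficients of $nV$ are at least $m$. Also $D(1)=0$. So $U_y$ is a data set of size $n$, of the form required by Lemma~\ref{lem:reduce}. Note that $\norm{\delta}_1\le\rho$.

Write $\nu$ for $\nu(z_y)$. We have $9eaK/(rL)\le45e\,ka/(cJ)\le\beta$ and $m\le n$. Applying Lemma~\ref{lem:smooth} and shifting by $z_y^{N-K}$, we obtain a law $G(z_y)$ of degree at most $AN$ with
\begin{equation}\label{eq:key}
\norm{\delta\nu^r}_1\le\chi(\delta\nu^r\mid G\nu^r)\le\beta^r .
\end{equation}
The first inequality is Lemma~\ref{lem:chi}(a).

\paragraph{The first bound.}
Expand $U_y^b-V^b=(S+E+\delta)^b-(S+E)^b$ into fewer than $3^b$ products of $b$ factors. Each product contains $\delta$ at least once, and every factor has norm at most $1$. There are three types.
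\begin{enumerate}
\item[(I)] There are fewer than $J$ factors $S$. The norm is at most $\rho^{b-J+1}$.
\item[(II)] There are at least $J$ factors $S$ and at least two factors $\delta$. Since $S^J$ contains $\nu^{2r}$ as a factor, \eqref{eq:key} bounds the norm by $\beta^{2r}$.
\item[(III)] There are at least $J$ factors $S$ and exactly one factor $\delta$. By~\eqref{eq:key}, the norm is at most $\beta^r$.
\end{enumerate}
Hence
\[
d_H^2(U_y^b,V^b)\le\norm{U_y^b-V^b}_1\le3^b(\rho^{b-J+1}+\beta^r).
\]
Lemma~\ref{lem:reduce} and~\eqref{eq:sizes} give the first claim.

\paragraph{Doubling the exponent.}
Now suppose that $J\ge p:=\lceil2A\rceil$. A product of type (III) has the form $\delta\,\Pi$, where $\Pi$ is a product of $b-1$ factors from $\{S,E\}$. We can write $\Pi=\nu^r\Pi'$ with $\Pi'\succeq0$ and $\chi(\Pi'\mid\Pi')^2=\norm{\Pi'}_1\le1$. By Lemma~\ref{lem:chi}(b) and~\eqref{eq:key},
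\[
\chi(\delta\,\Pi\mid G\,\Pi)\le\beta^r .
\]

Next we compare $G\,\Pi$ with $V^b$. The polynomial $GS^p$ has coefficients at most $1$ and total degree at most $AN+pN/2\le(p+1)N$. Every $u\in\Z_{\ge0}^k$ with $\sum_lu_l\le(p+1)N$ is a sum of $p+1$ points of $\Omega$, and $V$ gives each such point mass at least $1/n$. Thus $GS^p\preceq n^{p+1}V^{p+1}$. The product $\Pi$ contains $S^p$, and each of its other $b-1-p$ factors is $\preceq V$. Therefore $G\,\Pi\preceq n^{p+1}V^b$, and
\[
\chi(\delta\,\Pi\mid V^b)^2\le n^{p+1}\beta^{2r}.
\]

Apply Lemma~\ref{lem:chi}(c), with $\Delta_1$ the sum of the products of type (III) and $\Delta_2$ the sum of the rest. This gives
\[
d_H^2(U_y^b,V^b)\le4\cdot9^b\,n^{p+1}\beta^{2r}+2\cdot3^b\big(\rho^{b-J+1}+\beta^{2r}\big).
\]
Lemma~\ref{lem:reduce} and~\eqref{eq:sizes} give the second claim. \qed

\section{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:spsl1} gives $\alpha(b,\kappa)\le b$, and Theorem~\ref{thm:upper} gives $\alpha(b,\kappa)\le2\log(200\kappa b)/\theta(\kappa)$. These prove all three upper bounds. For (iii) we use $\log\kappa\le\theta(\kappa)$, and $\log200\le8\log b$ for $b\ge2$. For the lower bounds, we choose parameters in Theorem~\ref{thm:lower}.

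\paragraph{Part (i).}
Fix a rational $a>\kappa$ and $\mu\in(0,1)$. Take $c=1$, so that $A=a$, and take $k$ large enough that $\kappa_0>\kappa$. Let $J=\lceil b/2\rceil$. For large $b$ we have $\beta<1$ and $J\ge\lceil2A\rceil$. Thus
\[
\alpha(b,\kappa)\ge\min\Big\{\frac{(1-\mu)b}2,\ \frac{2\mu\log b}{\theta(a)}-O(1)\Big\}.
\]
Divide by $\log b$ and let $b\to\infty$. Then let $\mu\uparrow1$ and $a\downarrow\kappa$.

\paragraph{Part (ii).}
Fix $\mu\in(0,1)$. Take $k=2$, $c=1000$, $J=1$ and a rational $a\in(1,2]$. Then $\beta\le\frac12$, and $\Lambda\ge\mu\log2/\theta(a)$ exceeds $b$ when $a$ is close to $1$. For such $a$, we get $\alpha(b,\kappa)\ge(1-\mu)b$ whenever $1\le\kappa<1+(a-1)/2000$. Let $\mu\downarrow0$.

\paragraph{Part (iii).}
First, $\alpha(b,\kappa)\ge1$ always. To see this, apply Lemma~\ref{lem:reduce} with $k=2$, $N=1$ and $A=\lceil2\kappa\rceil$. Let all costs in $V$ be zero, and let $U_y$ replace one of them by the outlier. Then $d_H^2(U_y^b,V^b)\le2b/n$.

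Next take $k=2$, $c=1000$, $J=\lceil b/2\rceil$, $\mu=\frac12$, and a rational $a$ with
\[
2000(\kappa-1)<a-1\le4000(\kappa-1).
\]
Then $\kappa_0>\kappa$ and $\beta\le a/(2b)$. By concavity, $\theta(a)\le4000\,\theta(\kappa)$. If $a\le2\sqrt b$, then $\beta\le b^{-1/2}$ and
\[
\alpha(b,\kappa)\ge\min\Big\{\frac b4,\ \frac{\log b}{16000\,\theta(\kappa)}\Big\}.
\]
If $a>2\sqrt b$, then $4000\,\theta(\kappa)\ge\log a\ge\frac12\log b$, so $\log b/\theta(\kappa)\le8000$. In either case, combining with $\alpha(b,\kappa)\ge1$ gives the result. \qed

\end{document}
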